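# A Short Proof of the Regret Bound for Distributed Stochastic Bandits with Corrupted Commands

Claude

*Autonomous unpublished manuscript*

***Abstract*—We revisit the distributed bandit model of Chang and Bloch, in which an agent selects $h$ out of $N$ machines in each of $n$ rounds and an adversary may alter the commands of all but $h$ unknown machines. Their main theorem bounds the regret of an exclusion algorithm by $O(\sqrt n(\log n)^2)$ under every attack. We give a short, self-contained proof for the same algorithm with the same parameters, and obtain the sharper bound $O(\sqrt n(\log n)^{3/2})$. The proof never counts corruptions, and its only probabilistic tool is Hoeffding's inequality. The same accounting shows that an index rule without exclusion tests has regret $O(\sqrt n)$, which is the optimal order in $n$.**

## I. Introduction

A bandit algorithm learns which arm is best from the rewards of the arms it requests. The guarantees of classical methods, such as Upper Confidence Bound (UCB) [1], presume that the requested arm is the one pulled. Chang and Bloch [2] drop this presumption. In their model, several identical machines issue their own commands, and an adversary may redirect every command on some of them. An agent, who knows only how many machines are honest, decides which machines to use. The main result of [2], its Theorem 8, states that a UCB rule with enlarged confidence intervals, combined with tests that exclude suspicious machines, has regret $O(\sqrt n(\log n)^2)$.

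The argument outlined in [2] tracks the arms that are actually pulled. It starts from a tolerance theorem for a bounded number of corruptions (Theorem 2 there) and extends it to sets of commands that imitate the best arm (Corollary 4). It then shows that the tests force any attack to satisfy the hypotheses of this extension (Lemma 7). Two further results ensure that all commands are explored and that honest machines are retained (Lemmas 5 and 6).

We show that the first three steps can be removed. The regret is the expectation of a function of the counts and empirical means that the agent observes, and the tests constrain these quantities directly. It is therefore enough to read off the tests at one well-chosen time for each machine and command. The remaining two steps both follow from one inequality between counts.

**Literature Review.** The model and Algorithm 1 below are due to [2], and we know of no other proof of its main theorem. Corruption of rewards is studied in [3], and manipulation of actions on a single machine in [4]. The closest work in technique is regret balancing for model selection [5], where the realized regret of each learner is bounded at the last time it is played. We borrow that idea; see also [6], which adds an elimination test. In a model with strategic arms, [7] shows that UCB earns as much as the best honest arm up to $o(n)$, whatever the other arms do.

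Algorithm 2 applies the latter principle to $h$ simultaneous selections. Its bonus is inversely proportional to the count, as in [8]. Its analysis integrates the shortfall of the optimal arm's index, as in the treatment of MOSS [9] in [10, Ch. 9]. The lower bound follows the two-hypothesis argument of [2], carried out at the critical corruption rate.

## II. Problem Formulation

**Distributed stochastic bandit model.** The machines $\mathcal I_N=\{0,\dots,N-1\}$ all have the arms $\mathcal K=\{0,\dots,K-1\}$, with $K\ge2$. A pull of arm $k$ returns an independent Bernoulli reward with unknown mean $\mu_k$, where $\mu_0>\mu_1>\dots>\mu_{K-1}$. An unknown set $\mathcal I_h$ of machines, of known size $h\ge1$, is *honest*.

In round $t\in[1;n]$, the agent uses the past commands and rewards to select a set $\mathcal S_t$ of $h$ machines. Each $i\in\mathcal S_t$ issues a *command* $A_t^{(i)}\in\mathcal K$ based on its own history. An honest machine pulls the commanded arm. On any other machine, an *attack policy* chooses the arm, knowing the past and the command but not the rewards of the current round. The agent observes the command and the reward $X_t^{(i)}$.

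Consequently, given the past and the current selections and commands, every reward has mean at most $\mu_0$. The mean equals $\mu_k$ for command $k$ on an honest machine.

**Regret.** The expected regret and the universal expected regret are

$$R(\mathcal I_h)\triangleq\mathbb E\Big[nh\mu_0-\sum_{t=1}^n\sum_{i\in\mathcal S_t}X_t^{(i)}\Big],\qquad R_{\text{Universal}}\triangleq\max_{|\mathcal I_h|=h}R(\mathcal I_h).\tag{1}$$

We call the quantity in brackets the *realized regret*.

**Notation.** The *count* $T_k^{(i)}(t)$ is the number of times machine $i$ issues command $k$ in rounds $1,\dots,t$. The average of the corresponding rewards is $\hat\mu_k^{(i)}(t)$, taken to be $0$ if there are none. The *deficit* of the pair $(i,k)$ is

$$G_k^{(i)}(t)\triangleq T_k^{(i)}(t)\big(\mu_0-\hat\mu_k^{(i)}(t)\big).$$

Each use of a pair raises its deficit by at most $1$. When $h$ machines are selected in every round,

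$$\text{realized regret}=\sum_{i,k}G_k^{(i)}(n).\tag{2}$$

The *leader* of machine $i$ at time $t$ is a command with the largest empirical mean. We write $\hat\mu_*^{(i)}(t)$ and $T_*^{(i)}(t)$ for its empirical mean and count. Ties are broken arbitrarily and logarithms are natural.

As in [2], $N$ and $K$ are fixed and $\Delta\triangleq\mu_0-\mu_1$ is bounded away from $0$. "Large $n$" refers to a threshold that depends only on $N$, $K$ and a lower bound on $\Delta$, and not on the attack or on $\mathcal I_h$.

**Concentration.** We use the martingale form of Hoeffding's inequality [11], [12]. If $Z_1,Z_2,\ldots\in[0,1]$ each have conditional mean at most $p$ given their predecessors, then for $u\ge1$ and $x>0$,

$$\mathbb P\big(Z_1+\dots+Z_u\ge u(p+x)\big)\le e^{-2ux^2}.\tag{3}$$

If the conditional means are at least $p$, the same bound holds for $\mathbb P(Z_1+\dots+Z_u\le u(p-x))$.

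## III. Regret Upper Bounds

### A. The Algorithm of Chang and Bloch

Algorithm 1 is [2, Algorithm 2] in our notation. Its parameters are

$$\tau=\sqrt n\log n,\quad t_0=\lfloor\tau\rfloor,\quad c=(2+\sqrt2)^2,\quad \zeta=\frac{4(\sqrt c+\sqrt2)}{\sqrt{\log n}},\quad r(u)=2\sqrt{\frac{\log u}{u}}.$$

---

**Algorithm 1: Corruption-tolerant UCB with exclusion [2]**

Start with the active set $\mathcal A_1=\mathcal I_N$. In round $t$:

1. Select $h$ machines uniformly from $\mathcal A_t$.
2. Each selected machine $i$ issues a command $k$ that maximizes the *index*
$$\hat\mu_k^{(i)}(t-1)+\sqrt{c\tau/T_k^{(i)}(t-1)}.$$
The second term, the *bonus*, is infinite when the count is zero.
3. If $t<t_0$, set $\mathcal A_{t+1}=\mathcal A_t$. Otherwise, put $\eta_t=2\max_{j\in\mathcal A_t}r\big(T_*^{(j)}(t)\big)$ and let $\mathcal A_{t+1}$ consist of the machines $i\in\mathcal A_t$ that pass four tests:
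   - (C1) $\hat\mu_*^{(i)}(t)>\hat\mu_*^{(j)}(t)-\eta_t$ for all $j\in\mathcal A_t$;
   - (C2) $T_*^{(i)}(t)\ge t/\sqrt{\log t}$;
   - (C3) $\hat\mu_*^{(i)}(t)-\hat\mu_k^{(i)}(t)\ge\zeta$ for every $k$ other than the leader;
   - (C4) the leader of $i$ is the same at times $t-1$ and $t$.

---

Two cases are left unspecified in [2]: a test that involves a zero count, and an active set with fewer than $h$ machines. For definiteness, we set $r(0)=\infty$ and, in the second case, select all active machines. Neither case arises on the event $\mathcal E$ below, so the result does not depend on these conventions.

Let $\mathcal E$ be the event that the following hold for all $i$, $k$ and $t\in[t_0-1;n]$.

- (E1) If $i\in\mathcal A_t$, then $\sum_\ell T_\ell^{(i)}(t)\ge t/(2N)$.
- (E2) If $u=T_k^{(i)}(t)\ge\sqrt n$, then $\hat\mu_k^{(i)}(t)<\mu_0+r(u)$. If in addition $i$ is honest, then $|\hat\mu_k^{(i)}(t)-\mu_k|<r(u)$.

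**Lemma 1.** *Uniformly over attack policies, $\mathbb P(\mathcal E^c)=O(n^{-3})$.*

*Proof.* The indicators $1(i\in\mathcal S_s\text{ or }i\notin\mathcal A_s)$ have conditional mean at least $1/N$. When $i\in\mathcal A_t$, their sum over $s\le t$ equals $\sum_\ell T_\ell^{(i)}(t)$. By (3), (E1) fails for a given $(i,t)$ with probability at most $e^{-t/(2N^2)}$.

Next, list the successive rewards of a pair $(i,k)$, and continue the list after round $n$ with independent Bernoulli$(\mu_k)$ variables. Each use of the pair is decided before its reward is drawn. Hence each term has conditional mean at most $\mu_0$, and exactly $\mu_k$ if $i$ is honest. By (3), (E2) fails for a given $(i,k,u)$ with probability at most $2e^{-2ur(u)^2}=2u^{-8}\le2n^{-4}$. A union bound gives

$$\mathbb P(\mathcal E^c)\le Nne^{-(t_0-1)/(2N^2)}+2NKn^{-3}=O(n^{-3}).\qquad\square$$

The rest of the argument is deterministic.

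**Lemma 2.** *For large $n$, on $\mathcal E$, every honest machine $i$ stays active and satisfies*

$$\hat\mu_*^{(i)}(t)>\mu_0-\eta_t/2\quad\text{for all }t\in[t_0;n].\tag{4}$$

*Proof.* For any machine $i$ and command $k$, consider the inequality

$$T_\ell^{(i)}(t)\le4T_k^{(i)}(t)+1\quad\text{for all }\ell\in\mathcal K.\tag{5}$$

If (5) holds at a time $t\ge t_0-1$ with $i\in\mathcal A_t$, then summing over $\ell$ and using (E1) gives, for large $n$,

$$T_k^{(i)}(t)\ge\frac{t}{8NK}-\frac14\ge\frac{t}{\sqrt{\log t}}\ge\sqrt n.\tag{6}$$

Up to time $t_0$, all counts are at most $\tau$. Every bonus is then at least $1$, so every index lies between its bonus and twice its bonus. A command can thus be issued only if its count is at most four times every other count on that machine. By induction, (5) holds for all $i$, $k$ and $t\le t_0$. By (6), all counts are at least $\sqrt n$ from time $t_0-1$ on, so (E2) applies to all of them.

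Now let $i$ be honest. The errors $r(u)$ in (E2) and the threshold $\zeta$ tend to $0$ as $n\to\infty$. For large $n$, we therefore have

$$\hat\mu_0^{(i)}(t)-\hat\mu_\ell^{(i)}(t)\ge\Delta/2\ge\zeta\quad\text{for all }\ell\ne0\text{ and }t\ge t_0-1.$$

At these times the leader is command $0$. Another command can be issued only if its bonus is larger than that of command $0$, that is, only if its count is smaller. Hence (5) with $k=0$ persists for all $t$.

Suppose that $i\in\mathcal A_t$ with $t\ge t_0$. We have just verified (C3) and (C4), and (6) gives (C2). By (E2) and the definition of $\eta_t$,

$$\hat\mu_*^{(i)}(t)>\mu_0-\eta_t/2\quad\text{and}\quad\hat\mu_*^{(j)}(t)<\mu_0+\eta_t/2\quad\text{for all }j\in\mathcal A_t.$$

This gives (4) and (C1). Thus $i\in\mathcal A_{t+1}$, and the lemma follows by induction. $\square$

The next theorem contains [2, Theorem 8].

**Theorem 3.** *For large $n$ and every attack policy, Algorithm 1 satisfies*

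$$R_{\text{Universal}}\le NK\sqrt n\,(\log n)^{3/2}.$$

*Proof.* Fix $\mathcal I_h$ and work on $\mathcal E$. By Lemma 2, $h$ machines are selected in every round, so (2) applies. Call a time $t\in[t_0;n-1]$ *quiet* if every machine in $\mathcal A_t$ passes the tests. Every other time in this range removes a machine, so there are at most $N-1$ of them.

Fix a pair $(i,k)$, and let $t$ be the last quiet time such that the pair is used in round $t+1$. If there is no such time, the pair is used at most $\tau+N$ times in all, so $G_k^{(i)}(n)\le\tau+N$. Otherwise, it is used at most $N$ times after round $t$. Writing $T=T_k^{(i)}(t)\le t$ and $g=\hat\mu_*^{(i)}(t)-\hat\mu_k^{(i)}(t)\ge0$, we obtain

$$G_k^{(i)}(n)\le G_k^{(i)}(t)+N=T\big(\mu_0-\hat\mu_*^{(i)}(t)\big)+Tg+N.\tag{7}$$

For the first term, apply (C1) with $j$ honest and use (4). This gives $\mu_0-\hat\mu_*^{(i)}(t)<\frac32\eta_t$. Since all machines in $\mathcal A_t$ pass (C2), we have $\eta_t\le4(\log n)^{3/4}/\sqrt t$. The first term is thus at most $6\sqrt n(\log n)^{3/4}$.

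For the second term, command $k$ is issued in round $t+1$, so its index is at least $\hat\mu_*^{(i)}(t)$. This means $Tg^2\le c\tau$. By (C3), either $g=0$ or $g\ge\zeta$. In both cases,

$$Tg\le\frac{c\tau}{\zeta}=\frac{1+\sqrt2}{4}\sqrt n\,(\log n)^{3/2}.$$

We now sum over the $NK$ pairs. Outside $\mathcal E$ the realized regret is at most $nh$, so

$$R(\mathcal I_h)\le NK\Big(\frac{1+\sqrt2}{4}\sqrt n(\log n)^{3/2}+6\sqrt n(\log n)^{3/4}+\tau+N\Big)+nh\,\mathbb P(\mathcal E^c).$$

The theorem follows from Lemma 1, since $(1+\sqrt2)/4<1$. $\square$

### B. An Algorithm without Exclusion

The proof above only needs a pair to have a small deficit when it is used. If one is free to change the algorithm, this can be enforced directly, and the logarithmic factors disappear.

---

**Algorithm 2: Selection by largest index**

Let $U_k^{(i)}(t)=\hat\mu_k^{(i)}(t)+\sqrt n/T_k^{(i)}(t)$, which is infinite when the count is zero. In round $t$:

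1. Select the $h$ machines with the largest values of $\max_kU_k^{(i)}(t-1)$.
2. Each selected machine $i$ issues a command $k$ that maximizes $U_k^{(i)}(t-1)$.

---

Commands are still computed locally, and the agent can compute all indices from its observations.

**Theorem 4.** *For every $n\ge1$, all means and every attack policy, Algorithm 2 satisfies*

$$R_{\text{Universal}}\le NK(\sqrt n+1)+\frac{h^2}{8}\sqrt n.$$

*Proof.* Let $\xi$ be the least nonnegative number such that $U_0^{(j)}(t)\ge\mu_0-\xi$ for all honest $j$ and all $t$. In each round, at least $h$ machines have an index of at least $\mu_0-\xi$. Every issued command therefore has such an index.

If the pair $(i,k)$ is last used in round $t+1$, this says $G_k^{(i)}(t)\le\sqrt n+\xi T_k^{(i)}(t)$, which also holds when the count is zero. The last use adds at most $1$ to the deficit, and the final counts sum to $nh$. By (2), the realized regret is at most $NK(\sqrt n+1)+nh\xi$.

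It remains to bound $\mathbb E\xi$. Let $Z_1,Z_2,\ldots$ be the rewards of command $0$ on an honest machine, continued as in Lemma 1. They are i.i.d. Bernoulli$(\mu_0)$. Hoeffding's lemma [11] states that $\mathbb Ee^{\theta(\mu_0-Z_s)}\le e^{\theta^2/8}$ for all real $\theta$. Hence, for $x>0$,

$$M_u=\exp\Big(8x\sum_{s=1}^u(\mu_0-Z_s-x)\Big)$$

is a nonnegative supermartingale with $M_0=1$. Any such process satisfies the maximal inequality $\mathbb P(\sup_uM_u\ge a)\le1/a$ [10, Ch. 3]. If the index of this command ever falls below $\mu_0-x$, then $M_u>e^{8x\sqrt n}$ for some $u$. A union bound over the honest machines gives $\mathbb P(\xi>x)\le he^{-8x\sqrt n}$. Integrating over $x$ gives $\mathbb E\xi\le h/(8\sqrt n)$. $\square$

## IV. Regret Lower Bounds

The order $\sqrt n$ in Theorem 4 cannot be improved. The following is the lower bound of [2, Theorem 9] with no logarithmic loss.

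**Theorem 5.** *Let $h<N$, fix the means with $\mu_0<1$, and put $v=\mu_0(1-\mu_0)$. For every $n\ge\Delta^{-2}$, there is an attack policy under which every algorithm that selects $h$ machines per round has $R_{\text{Universal}}\ge\sqrt{vn}/10$.*

*Proof.* Let $\epsilon=\sqrt{v/(6n)}$, so that $\epsilon\le\Delta/2\le\mu_0/2$. Each corrupted machine redirects command $0$ to arm $1$ independently with probability $\epsilon/\Delta$, and otherwise obeys. Its command $0$ then has mean $\mu_0-\epsilon$, and its other commands have smaller means. Any round with $\mathcal S_t\ne\mathcal I_h$ thus costs at least $\epsilon$ in conditional expectation.

Let $P$ and $P'$ be the laws of all selections, commands and rewards when the honest set is $\mathcal I=\{0,\dots,h-1\}$ and $\mathcal I'=\{1,\dots,h\}$, respectively. The reward distributions differ only for command $0$ on machines $0$ and $h$. The chain rule for divergence and the Bernoulli bound $d(p\|q)\le(p-q)^2/(q(1-q))$ give

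$$D(P\|P')\le n\big[d(\mu_0\|\mu_0-\epsilon)+d(\mu_0-\epsilon\|\mu_0)\big]\le n\epsilon^2\Big(\frac2v+\frac1v\Big)=\frac12.$$

By Pinsker's inequality, the total variation distance between $P$ and $P'$ is at most $\sqrt{D(P\|P')/2}\le1/2$. Therefore

$$2R_{\text{Universal}}\ge R(\mathcal I)+R(\mathcal I')\ge\epsilon\sum_{t=1}^n\big[P(\mathcal S_t\ne\mathcal I)+P'(\mathcal S_t=\mathcal I)\big]\ge\frac{n\epsilon}{2},$$

and $R_{\text{Universal}}\ge\sqrt{vn/96}\ge\sqrt{vn}/10$. $\square$

**Remark 1** (The two hypotheses are necessary)**.** *The conditions $h<N$ and $\mu_0<1$ are implicit in [2]. If $h=N$, ordinary UCB has regret $O(\log n)$ [1]. If $\mu_0=1$, abandoning each pair $(i,k)$ at its first zero reward gives regret at most $NK$.*
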